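\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\bsy}{{\boldsymbol{y}}}
\newcommand{\bsk}{{\boldsymbol{k}}}
\newcommand{\bsnu}{{\boldsymbol{\nu}}}
\newcommand{\bstau}{{\boldsymbol{\tau}}}
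\newcommand{\bsvr}{{\boldsymbol{\varrho}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Sparse polynomial approximations for affine parametric\\ saddle point problems without uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse polynomial approximations of parametric partial differential equations are known to converge at dimension-independent rates when each parameter determines one stable solution. We prove such rates without uniqueness or stability. The setting is a saddle point problem with a compact nonlinearity and a coefficient that is affine in countably many parameters. It contains the steady Navier--Stokes equations with random viscosity, in two and three dimensions, at any Reynolds number. The number of solutions may change with the parameter, and polynomial chaos expansions may then have no algebraic rate at all. We approximate the whole solution set by means of the roots of a polynomial system with $N$ terms and a fixed number of unknowns. For almost every force, the system has the correct number of roots with probability $1-O(N^{-r})$, and it recovers all velocities and pressures with mean error $O(N^{-r})$. Here $r$ is the rate known for linear coercive problems, for both globally and locally supported basis functions. For every force, however degenerate, the Kolmogorov widths of the set of all solutions decay at that rate, and a relaxed form of the system converges algebraically in the mean Hausdorff distance. The last result follows from a \L ojasiewicz inequality, in the mean, for analytic maps depending on infinitely many parameters.
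\end{abstract}

\section{Introduction}

Flow simulations are often run with coefficients that are only partly known. It is common to model such a coefficient as a random field, to expand it in countably many random parameters, and to replace the dependence of the solution on these parameters by a surrogate that is cheap to evaluate. This presumes that there is one solution to approximate. Beyond small Reynolds numbers, the equations of an incompressible fluid can have several steady states, and which states exist depends on the coefficient. The object of a statistical analysis is then a random set. One wants to know, for instance, how likely it is that a second state exists, or how large the drag can be over all states.

For well-posed problems the theory of sparse polynomial surrogates is well developed. Cohen, DeVore and Schwab \cite{CDS10,CDS11} treated the diffusion equation with a coefficient whose basis functions have $\ell^s$-summable norms, $s<1$. They obtained $N$-term approximations with uniform error $O(N^{-(1/s-1)})$ and mean square error $O(N^{-(1/s-1/2)})$. Bachmayr, Cohen and Migliorati \cite{BCM} obtained the same rates from a pointwise weighted condition suited to locally supported bases. There are extensions to nonlinear and nonaffine problems \cite{CCS,HS} and to Kolmogorov widths \cite{CD}; see \cite{SWZ} for a recent survey. Chen and Ghattas \cite{CG}, whose paper is our starting point, proved rates under both conditions for linear saddle point problems such as the Stokes equations. All these results rest on a single-valued holomorphic solution map. For the Navier--Stokes equations such a map is obtained by assuming small data, as in \cite{CSZ}.

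For large data, Foias and Temam showed that the steady states are generically finite in number \cite{FT77}, and that they always form a finite-dimensional analytic set \cite{FT78}. Brezzi, Rappaz and Raviart \cite{BRR} analyzed discretizations near regular branches, turning points and simple bifurcation points. Bifurcation under uncertainty has been studied by polynomial chaos, e.g., in \cite{VWK,VGPR}, and implicit polynomial descriptions of discontinuous functions of finitely many variables were proposed in \cite{MPWHL}. To our knowledge, no dimension-independent rate is known once the parameter domain contains a bifurcation. There are two obstacles. First, solutions appear and disappear across hypersurfaces of an infinite-dimensional domain. Second, a small residual no longer implies a small error, and with infinitely many parameters there need be no bound on the degeneracy of the singularities that occur.

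In this work we overcome both obstacles, with no assumption on the bifurcations. In Sec.~\ref{sec:problem} we formulate the problem and use a feature of the saddle point setting of \cite{CG}: coercivity is needed only on the kernel of the constraint. Adding finitely many constraints therefore makes the problem uniformly well posed, and the original solutions are the zeros of the new Lagrange multiplier. This is the reduction of \cite{FT78} in saddle point form. In Sec.~\ref{sec:sparse} we approximate the augmented problem by sparse polynomials, adapting the estimates of \cite{CDS11,BCM}. We then prove the two stability results that form the core of the paper. One is a Lipschitz estimate for zero sets on average over the force (Lemma~\ref{lem:average}). The other is a \L ojasiewicz inequality on average over infinitely many parameters (Theorem~\ref{thm:loj}).

The main results follow in Sec.~\ref{sec:rates}. The set of all solutions has Kolmogorov widths $O(N^{-(1/s-1/2)})$ (Theorem~\ref{thm:uniform}). For almost every force, all solutions and their number are recovered in the mean at the rates $1/s-1$ and $1/s-1/2$ by Taylor and Legendre polynomials, respectively (Theorem~\ref{thm:generic}). For every force the convergence is still algebraic, with an exponent that depends on the problem (Theorem~\ref{thm:every}). In contrast, a direct polynomial expansion of a quantity as simple as the diameter of the solution set can fail to have any algebraic rate (Proposition~\ref{prop:lower}). Sec.~\ref{sec:conclusions} contains conclusions and open questions.

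\section{Nonlinear affine parametric saddle point problems}\label{sec:problem}

\subsection{An abstract saddle point formulation}

Let $\cV$ and $\cQ$ be real separable Hilbert spaces, let $D$ be a bounded domain or a torus, and let $\cK=L^\infty(D)$. A subscript $\bbC$ denotes complexification, and multilinear maps are extended to be complex multilinear. Products of Hilbert spaces carry the Hilbert norm, and $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set. Given $\kappa\in\cK$ and a force $f\in\cV'$, we seek all $(u,p)\in\cV\times\cQ$ such that
\begin{equation}\label{eq:problem}
\left\{
\begin{aligned}
a(u,v;\kappa)+\langle\cN(u),v\rangle+b(v,p)&=f(v) &&\forall v\in\cV,\\
b(u,q)&=0 &&\forall q\in\cQ.
\end{aligned}
\right.
\end{equation}
We write $\cV^0=\{v\in\cV: b(v,q)=0\ \forall q\in\cQ\}$ and suppose that $\cV^0\neq\{0\}$.

\begin{assumption}\label{ass:problem}
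There are constants $\theta,\alpha>0$ and $c_0\ge0$ such that the following hold.
\begin{enumerate}
\item[(a)] $a(w,v;\kappa)=a_0(w,v)+a_1(w,v;\kappa)$ with $a_0$ bounded bilinear and $a_1$ bounded trilinear. Moreover, $\Re\,a(v,\bar v;\kappa)\ge\alpha\|v\|_\cV^2$ for all $v\in\cV^0_\bbC$ and all $\kappa\in\cK_\bbC$ with $\Re\,\kappa\ge\theta$.
\item[(b)] $b$ is bounded and bilinear, and $\inf_{q\ne0}\sup_{v\ne0}b(v,q)/(\|v\|_\cV\|q\|_\cQ)>0$.
\item[(c)] $\cN:\cV\to\cV'$ is a continuous polynomial that maps bounded subsets of $\cV_\bbC$ to relatively compact subsets of $\cV'_\bbC$. Moreover, $\langle\cN(v),v\rangle\ge-\frac\alpha2\|v\|_\cV^2-c_0$ for all $v\in\cV^0$.
\end{enumerate}
\end{assumption}

No smallness of $f$ or $\cN$ is required. The main example is the steady Navier--Stokes system on a bounded Lipschitz domain in dimension $d=2,3$. Here $\cV=H_0^1(D)^d$ with norm $\|\nabla v\|_{L^2}$, $\cQ=L^2_0(D)$, and
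\[
a(w,v;\kappa)=\int_D2\kappa\,\nabla^sw:\nabla^sv,\qquad
\langle\cN(u),v\rangle=-\int_D(u\otimes u):\nabla v,\qquad
b(v,q)=-\int_Dq\,\nabla\cdot v,
\]
where $\nabla^s$ is the symmetric gradient. Condition (a) holds for any $\theta>0$ with $\alpha=\theta$, and (b) is classical. Condition (c) holds because $H^1(D)$ embeds compactly in $L^4(D)$ and $\langle\cN(v),v\rangle=0$ on $\cV^0$. Periodic fields with zero mean are covered in the same way.

\subsection{Affine parametrization}

Let $U=[-1,1]^\bbN$ carry the product topology and the uniform product probability measure $\mu$. The coefficient is
\[
\kappa(\bsy)=\kappa_0+\sum_{j\ge1}y_j\kappa_j,\qquad\bsy\in U,\quad\kappa_j\in\cK\setminus\{0\}.
\]
We allow either of the two sparsity conditions used in \cite{CG}. The first comes from \cite{CDS11} and is meant for globally supported bases. The second comes from \cite{BCM} and is meant for locally supported ones.

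\begin{assumption}\label{ass:sparse}
Let $0<s<1$, $t=2s/(2-s)$ and $\theta_1>\theta$. One of the following holds.
\begin{enumerate}
\item[(G)] $\sum_{j\ge1}|\kappa_j|\le\kappa_0-\theta_1$ a.e.\ in $D$, and $(\|\kappa_j\|_\cK)_{j\ge1}\in\ell^s(\bbN)$.
\item[(L)] $\sum_{j\ge1}\rho_j|\kappa_j|\le\kappa_0-\theta_1$ a.e.\ in $D$, for some $\rho_j>1$ with $(\rho_j^{-1})_{j\ge1}\in\ell^t(\bbN)$.
\end{enumerate}
\end{assumption}

In both cases $\sum_j|\kappa_j|$ converges in $\cK$. Hence $\bsy\mapsto\kappa(\bsy)$ is continuous from the compact space $U$ into the open set
\[
\cA=\{\kappa\in\cK_\bbC:\ \essinf\Re\,\kappa>\theta,\ \|\kappa\|_\cK<2\|\kappa_0\|_\cK\}.
\]
We write $\Psi(\bsy)$ for $\Psi(\kappa(\bsy))$ when $\Psi$ is defined on $\cA$. The set of all solutions of \eqref{eq:problem} at $\kappa(\bsy)$ is denoted by $S(\bsy)$. Assumptions~\ref{ass:problem} and~\ref{ass:sparse} are in force from now on.

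\subsection{An augmented formulation}

Fix $R\ge1$ such that $\frac\alpha2x^2-c_0-\|f\|_{\cV'}x\ge2x$ for $x\ge R$. For real $\kappa\in\cA$ we then have
\begin{equation}\label{eq:energy}
a(v,v;\kappa)+\langle\cN(v),v\rangle-f(v)\ge2\|v\|_\cV\qquad\text{if }v\in\cV^0\text{ and }\|v\|_\cV\ge R.
\end{equation}
Let $(\phi_i)$ be an orthonormal basis of $\cV^0$. For $m\ge1$ put $\Pi v=((v,\phi_i)_\cV)_{i\le m}$ and
\[
B=\{\xi\in\bbR^m:|\xi|\le R\},\qquad\Omega_x=\{\xi\in\bbC^m:|\xi|<x\}.
\]
We prescribe $\Pi u=\xi$ as an additional constraint, with multiplier $\lambda$:
\begin{equation}\label{eq:augmented}
\left\{
\begin{aligned}
a(u,v;\kappa)+\langle\cN(u),v\rangle+b(v,p)-\lambda\cdot\Pi v&=f(v)&&\forall v\in\cV,\\
b(u,q)&=0&&\forall q\in\cQ,\\
\Pi u&=\xi.
\end{aligned}
\right.
\end{equation}
For $\eta\in\bbR^m$, let $S^\eta(\bsy)$ be the solution set of \eqref{eq:problem} at $\kappa(\bsy)$ with the force $f^\eta=f+\eta\cdot\Pi$. Thus $S^0=S$ and $\|f^\eta-f\|_{\cV'}=|\eta|$. The next lemma is the Lyapunov--Schmidt reduction of \cite{FT78}, made uniform over complex coefficients.

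\begin{lemma}\label{lem:reduction}
There are $m\ge1$ and a bounded holomorphic map
\[
\Phi=(u,p,\lambda):\cA\times\Omega_{4R}\to\cV_\bbC\times\cQ_\bbC\times\bbC^m
\]
that solves \eqref{eq:augmented} and is real for real arguments. For every $\bsy\in U$ it has the following properties.
\begin{enumerate}
\item[(i)] $\lambda(\bsy,\xi)\cdot\xi\ge2|\xi|$ for real $\xi$ with $R\le|\xi|<4R$.
\item[(ii)] For $|\eta|<2$, the set $\{\xi\in B:\lambda(\bsy,\xi)=\eta\}$ is nonempty, and $\xi\mapsto(u,p)(\bsy,\xi)$ maps it bijectively onto $S^\eta(\bsy)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma$ bound the norm of $a(\cdot,\cdot;\kappa)$ for $\kappa\in\cA$, and put $M=R+(\|f\|_{\cV'}+4R\gamma)/\alpha$. Let $\cV^m=\{v\in\cV^0_\bbC:\Pi v=0\}$. The restriction of $\chi\in\cV'_\bbC$ to $\cV^m$ has norm $(\sum_{i>m}|\chi(\phi_i)|^2)^{1/2}$, which tends to zero uniformly on compact sets. We can therefore choose $m$ with
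\begin{equation}\label{eq:m}
\|\cN(v)\|_{(\cV^m)'}\le\alpha/2\qquad\text{for }v\in\cV_\bbC,\ \|v\|_\cV\le4R+M+1.
\end{equation}
By Cauchy's estimate, $\cN$ is $\alpha/2$-Lipschitz from the ball of radius $4R+M$ into $(\cV^m)'$.

By the Lax--Milgram lemma, $a(\cdot,\cdot;\kappa)$ defines an operator $A(\kappa):\cV^m\to(\cV^m)'$ with $\|A(\kappa)^{-1}\|\le1/\alpha$. Put $u_\xi=\sum_{i\le m}\xi_i\phi_i$. For $(\kappa,\xi)\in\cA\times\Omega_{4R}$, the map
\[
w\mapsto A(\kappa)^{-1}\big(f-a(u_\xi,\cdot\,;\kappa)-\cN(u_\xi+w)\big)
\]
is a contraction, with constant $1/2$, of the closed ball of radius $M$ in $\cV^m$. Its iterates starting from $0$ are holomorphic in $(\kappa,\xi)$, are real for real arguments, and converge uniformly. Let $w$ be the limit and set $u=u_\xi+w$.

The residual $\chi=a(u,\cdot\,;\kappa)+\cN(u)-f$ vanishes on $\cV^m$. With $\lambda_i=\chi(\phi_i)$, the functional $\lambda\cdot\Pi-\chi$ vanishes on $\cV^0_\bbC$. By the inf-sup condition it equals $b(\cdot,p)$ for a unique $p$, which depends on it linearly and boundedly. This defines $\Phi$.

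For (i), test \eqref{eq:augmented} with $v=u$, and use \eqref{eq:energy} and $\|u\|_\cV\ge|\xi|$.

For (ii), note that $(\lambda-\eta)\cdot\xi>0$ on $\partial B$ by (i), so $\lambda=\eta$ has a root in $B$ by Brouwer's theorem. Every root gives an element of $S^\eta(\bsy)$, and different roots give different elements because $\Pi u=\xi$. Conversely, let $(\tilde u,\tilde p)\in S^\eta(\bsy)$. Testing with $\tilde u$ and using \eqref{eq:energy} gives $\|\tilde u\|_\cV<R$. Put $\xi=\Pi\tilde u\in B$. Then $\tilde u-u_\xi\in\cV^m$ has norm at most $M$ and is a fixed point of the contraction. Hence $\tilde u=u(\bsy,\xi)$, and it follows that $\lambda(\bsy,\xi)=\eta$ and $\tilde p=p(\bsy,\xi)$.
\end{proof}

\begin{remark}
The number $m$ does not depend on $(\kappa_j)_{j\ge1}$. For the Navier--Stokes equations one may take the $\phi_i$ to be Stokes eigenfunctions. Then $\|v\|_{L^3}\le Cm^{-1/(2d)}\|v\|_\cV$ on $\cV^m$, so \eqref{eq:m} holds with $m$ polynomial in $\|f\|_{\cV'}$, $\|\kappa_0\|_\cK$ and $1/\theta$. The constants $C$ below may depend on the problem, including $m$, but never on $N$ or $\bsy$.
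\end{remark}

\section{Sparse polynomial approximations}\label{sec:sparse}

Let $\cF$ be the set of finitely supported sequences of nonnegative integers, with the usual multi-index notation. Let $(L_\bsnu)_{\bsnu\in\cF}$ be the tensorized Legendre polynomials, orthonormal in $L^2(U,\mu)$. For $\bsk\in\bbN_0^m$, let $\psi_\bsk(\xi)$ be the monomial $\xi^\bsk$ divided by the supremum of its modulus on $\Omega_{2R}$. Cauchy's estimate on the polydiscs contained in $\Omega_{4R}$ gives
\begin{equation}\label{eq:xi}
\Phi(\kappa,\xi)=\sum_{\bsk}\Phi_\bsk(\kappa)\psi_\bsk(\xi),\qquad\sup_{\cA}\|\Phi_\bsk\|\le C2^{-|\bsk|},
\end{equation}
with $\Phi_\bsk$ holomorphic on $\cA$. Define $t_{\bsnu,\bsk}=\partial^\bsnu_\bsy\Phi_\bsk(\boldsymbol 0)/\bsnu!$ and $l_{\bsnu,\bsk}=\int_U\Phi_\bsk L_\bsnu\,d\mu$. For a set $\Lambda_N\subset\cF\times\bbN_0^m$ with $N$ elements, the sparse Taylor and Legendre approximations are
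\[
\Phi_N^T(\bsy,\xi)=\sum_{(\bsnu,\bsk)\in\Lambda_N}t_{\bsnu,\bsk}\,\bsy^\bsnu\psi_\bsk(\xi),\qquad
\Phi_N^L(\bsy,\xi)=\sum_{(\bsnu,\bsk)\in\Lambda_N}l_{\bsnu,\bsk}\,L_\bsnu(\bsy)\psi_\bsk(\xi).
\]
We write $\Phi_N=(u_N,p_N,\lambda_N)$ for either of them, and $r$ for the corresponding rate,
\[
r_T=\frac1s-1\qquad\text{or}\qquad r_L=\frac1s-\frac12=\frac1t.
\]
The approximate solution set is obtained by solving $m$ polynomial equations in $m$ unknowns:
\begin{equation}\label{eq:SN}
S_N^\eta(\bsy)=\big\{(u_N,p_N)(\bsy,\xi):\ \xi\in B,\ \lambda_N(\bsy,\xi)=\eta\big\}.
\end{equation}
Two questions arise: how small the error
\[
\varepsilon_N(\bsy)=\sup_{\xi\in\Omega_{2R}}\|\Phi(\bsy,\xi)-\Phi_N(\bsy,\xi)\|
\]
is, and how strongly it affects the roots. Sec.~\ref{sec:sum} answers the first. Secs.~\ref{sec:generic} and~\ref{sec:every} answer the second, for almost every force and for every force. The compact sets that we compare depend upper semicontinuously on $(\bsy,\eta)$, so their cardinalities and distances are Borel functions.

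\subsection{Weighted $\ell^2$-summability}\label{sec:sum}

The next lemma contains the estimates of \cite{CDS11} and \cite[Theorems 2.1 and 3.1]{BCM}. We derive them from Parseval's identity. This makes them independent of the equation, so that they apply to the multipliers $p$ and $\lambda$ as well as to $u$.

\begin{lemma}\label{lem:weights}
There are weights $(\omega_\bsnu)_{\bsnu\in\cF}$, nondecreasing in each $\nu_j$, with $\sum_\bsnu\omega_\bsnu^{-t}<\infty$ and the following property. If $\Psi$ is a bounded holomorphic map from $\cA$ to a Hilbert space, and $c_\bsnu$ are the Taylor or the Legendre coefficients of $\bsy\mapsto\Psi(\bsy)$, then
\[
\sum_{\bsnu\in\cF}\omega_\bsnu^2\|c_\bsnu\|^2\le C\sup_\cA\|\Psi\|^2.
\]
\end{lemma}

\begin{proof}
Normalize $\sup_\cA\|\Psi\|=1$ and put $\delta=(\theta_1-\theta)/4$. Choose $\tau_j\in(1,2]$, equal to $2$ for all but finitely many $j$, as follows. In case (G) we require $\sum_j(\tau_j-1)\|\kappa_j\|_\cK\le\delta$. In case (L) we take $\tau_j=\min\{2,\rho_j^{1/2}\}$. In both cases $\prod_j(2\nu_j+1)^{1/2}\le C\bstau^\bsnu$.

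Let $\cR$ be the set of sequences $\bsvr$ with $\varrho_j\ge1$ and $\sum_j\varrho_j\tau_j|\kappa_j|\le\kappa_0-\theta-\delta$. For $\bsvr\in\cR$, $\bsy\in U$ and $|z_j|\le\varrho_j\tau_j$, the coefficient $\kappa(\bsy)+\sum_{j\le J}(1-|y_j|)z_j\kappa_j$ lies in $\cA$. Apply Parseval's identity on the torus $|z_j|=\varrho_j\tau_j$ and let $J\to\infty$. This gives
\[
\sum_\bsnu(\bsvr^\bsnu\bstau^\bsnu)^2\|t_\bsnu(\bsy)\|^2\le1,\qquad
t_\bsnu(\bsy):=\frac{\partial^\bsnu\Psi(\bsy)}{\bsnu!}\prod_j(1-|y_j|)^{\nu_j}.
\]
The Taylor coefficients are $t_\bsnu(\boldsymbol 0)$. By Rodrigues' formula, the Legendre coefficients are
\[
\int_U\frac{\partial^\bsnu\Psi(\bsy)}{\bsnu!}\prod_j(2\nu_j+1)^{1/2}\Big(\frac{1-y_j^2}{2}\Big)^{\nu_j}d\mu,
\]
and their norms are at most $C\bstau^\bsnu\int_U\|t_\bsnu(\bsy)\|\,d\mu$. For both expansions we thus have
\begin{equation}\label{eq:parseval}
\sum_\bsnu\bsvr^{2\bsnu}\|c_\bsnu\|^2\le C\qquad\forall\bsvr\in\cR.
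\end{equation}

In case (L), take $\varrho_j=\rho_j/\tau_j>1$ and $\omega_\bsnu=\bsvr^\bsnu$. Then $\sum_\bsnu\omega_\bsnu^{-t}=\prod_j(1-\varrho_j^{-t})^{-1}<\infty$.

In case (G), put $g_\bsnu=\inf_{\bsvr\in\cR}\bsvr^{-\bsnu}>0$. This is nonincreasing in each $\nu_j$, and $\|c_\bsnu\|\le Cg_\bsnu$ by \eqref{eq:parseval}. It suffices to show that $(g_\bsnu)\in\ell^s(\cF)$, since then $\omega_\bsnu=g_\bsnu^{s/2-1}$ has all the required properties.

Put $b_j=\tau_j\|\kappa_j\|_\cK$. Choose $J$ with $\sum_{j>J}eb_j/\delta<1$, and $\varrho_*>1$ with $(\varrho_*-1)\sum_jb_j\le\delta$. Given $\bsnu$, let $\bsnu'$ be its part with indices $j>J$. Take $\varrho_j=\varrho_*$ for $j\le J$ and $\varrho_j=1+\delta\nu_j/(b_j|\bsnu'|)$ for $j>J$, with $0/0=0$. Then $\bsvr\in\cR$, and $n!\le n^n\le e^nn!$ gives
\[
g_\bsnu\le\varrho_*^{-|\bsnu-\bsnu'|}\,\frac{|\bsnu'|!}{\bsnu'!}\prod_{j>J}(eb_j/\delta)^{\nu_j}.
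\]
We conclude by \cite[Theorem 7.2]{CDS10}, which states that $(\frac{|\bsnu|!}{\bsnu!}\boldsymbol x^\bsnu)_\bsnu\in\ell^s(\cF)$ whenever $\boldsymbol x\in\ell^s(\bbN)$ is nonnegative and $\|\boldsymbol x\|_{\ell^1}<1$.
\end{proof}

\begin{lemma}\label{lem:error}
There are nested downward closed sets $\Lambda_N$ and nonincreasing sequences $(e_N^T)$, $(e_N^L)$ such that the Taylor and Legendre errors satisfy
\[
\sup_{U}\varepsilon_N^T\le\sum_{(\bsnu,\bsk)\notin\Lambda_N}\|t_{\bsnu,\bsk}\|\le e_N^T,\qquad\int_U\varepsilon_N^L\,d\mu\le e_N^L.
\]
In both cases $\sum_{i\ge0}2^{ir}e_{2^i}<\infty$, and in particular $e_N\le CN^{-r}$.
\end{lemma}

\begin{proof}
Put $\omega_{\bsnu,\bsk}=2^{|\bsk|/4}\omega_\bsnu$ and $c_{\bsnu,\bsk}=2^{|\bsk|/4}\max\{\|t_{\bsnu,\bsk}\|,\|l_{\bsnu,\bsk}\|\}$. By Lemma~\ref{lem:weights} and \eqref{eq:xi}, we have $\omega c\in\ell^2$ and $\omega^{-1}\in\ell^t$. Number the indices so that the weights $\omega_{(n)}$ are nondecreasing, breaking ties by total degree. The sets $\Lambda_N$ of the first $N$ indices are nested and downward closed.

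Let $I_i=\{n:2^i<n\le2^{i+1}\}$ and
\[
x_i=\big(2^{i/t}\omega_{(2^i)}^{-1}\big)\,\|\omega c\|_{\ell^2(I_i)}.
\]
The first factor belongs to $\ell^t\subset\ell^2$ by Cauchy condensation, and the second belongs to $\ell^2$. Hence $\sum_ix_i<\infty$. Moreover,
\[
\|c\|_{\ell^2(I_i)}\le2^{-ir_L}x_i,\qquad\|c\|_{\ell^1(I_i)}\le2^{-ir_T}x_i.
\]
So $e_N^T=\sum_{n>N}c_{(n)}$ and $e_N^L=C(\sum_{n>N}c_{(n)}^2)^{1/2}$ have the stated summability.

The Taylor series converges absolutely and uniformly on $U\times\Omega_{2R}$. Its sum is $\Phi$ for finitely supported $\bsy$, and hence for all $\bsy$ by continuity. This gives the first bound. The second follows from orthonormality and the Cauchy--Schwarz inequality:
\[
\int_U\varepsilon_N^L\,d\mu\le\sum_\bsk\Big(\sum_{\bsnu:(\bsnu,\bsk)\notin\Lambda_N}\|l_{\bsnu,\bsk}\|^2\Big)^{1/2}
\le\Big(\sum_\bsk2^{-|\bsk|/2}\Big)^{1/2}\Big(\sum_{n>N}c_{(n)}^2\Big)^{1/2}.\qedhere
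\]
\end{proof}

\subsection{Stability for almost every force}\label{sec:generic}

A perturbation of size $\epsilon$ can move a degenerate root by much more than $\epsilon$, and it can create or destroy roots. We show that on average over the right-hand side both effects are $O(\epsilon)$, with no logarithmic loss. The idea of averaging a condition number along a homotopy is familiar from the work of Shub and Smale \cite{SS}.

We use a standard fact about zero sets; cf.\ \cite{DF}. Let $O\subset\bbC^n$ be open and connected, and let $K\subset O\cap\bbR^n$ be compact. If $G$ is holomorphic on $O$, $|G|\le C_1$ on $O$ and $\max_K|G|\ge c_1>0$, then $K\cap\{G=0\}$ is countably $(n-1)$-rectifiable and
\begin{equation}\label{eq:zeroset}
\cH^{n-1}(K\cap\{G=0\})\le C(O,K,c_1,C_1).
\end{equation}
Indeed, these functions form a compact family by Montel's theorem. Near a given member and a given point of $K$, Rouch\'e's theorem bounds the number of zeros on lines in $n$ suitable independent real directions. This bounds the measure locally.

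\begin{lemma}\label{lem:average}
Let $F,\tilde F:\Omega_{2R}\to\bbC^m$ be holomorphic and real for real arguments. Suppose that $|F|\le M$ and $|F-\tilde F|\le\epsilon\le1/2$ on $\Omega_{2R}$, and that $F(\xi)\cdot\xi\ge2|\xi|$ on $\partial B$. Put $Z^\eta=B\cap F^{-1}(\eta)$ and $\tilde Z^\eta=B\cap\tilde F^{-1}(\eta)$. Then there are a compact set $X\subset\bbR^m$ and a function $W\ge0$ such that
\[
|X|\le C\epsilon,\qquad\int_{\bbR^m}W\,d\eta\le C\epsilon,\qquad\int_{\bbR^m}\#Z^\eta\,d\eta\le C,
\]
with $C=C(m,R,M)$, and the following holds. For $|\eta|\le1$ with $\eta\notin X$, the sets $Z^\eta$ and $\tilde Z^\eta$ are finite, and some bijection $\pi:Z^\eta\to\tilde Z^\eta$ satisfies $\sum_{\xi\in Z^\eta}|\xi-\pi(\xi)|\le W(\eta)$.
\end{lemma}

\begin{proof}
Put $H(\xi,\zeta)=F(\xi)+\zeta(\tilde F(\xi)-F(\xi))$ and $G=\det D_\xi H$. By Cauchy's estimate, $D_\xi H$ is bounded by $C$ on $O=\Omega_{3R/2}\times\{|\zeta|<2\}$. Also $|\partial_\zeta H|\le\epsilon$. The area formula gives
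\[
\int_{\bbR^m}\#Z^\eta\,d\eta=\int_B|G(\xi,0)|\,d\xi\le C.
\]
By Brouwer's theorem $Z^\eta\ne\emptyset$ for $|\eta|<2$. The same identity therefore shows that $\max_B|G(\cdot,0)|\ge(2/R)^m$. By \eqref{eq:zeroset}, the set $\Sigma=\{(\xi,\zeta)\in B\times[0,1]:G(\xi,\zeta)=0\}$ satisfies $\cH^m(\Sigma)\le C$.

On $\Sigma$, each $m\times m$ minor of the $m\times(m+1)$ matrix $DH$ either equals $G=0$ or contains the column $\partial_\zeta H$. All these minors are thus $O(\epsilon)$. By the Cauchy--Binet formula, so is the tangential Jacobian of $H$ on $\Sigma$. The area formula for rectifiable sets shows that $X:=H(\Sigma)$ has measure at most $C\epsilon$.

Let $|\eta|\le1$ and $\eta\notin X$. The compact set $\{H=\eta\}\subset B\times[0,1]$ does not meet $\partial B\times[0,1]$, where $|H|\ge3/2$. Moreover, $D_\xi H$ is invertible on it. By the implicit function theorem, it is a finite disjoint union of graphs $\zeta\mapsto\xi_i(\zeta)$ over $[0,1]$, and $\xi_i'=-(D_\xi H)^{-1}\partial_\zeta H$. Set $\pi(\xi_i(0))=\xi_i(1)$ and $W(\eta)=\sum_i\int_0^1|\xi_i'|\,d\zeta$. For all other $\eta$ set $W(\eta)=0$. Applying the area formula to $H(\cdot,\zeta)$ for each $\zeta$, we obtain
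\[
\int_{\bbR^m}W\,d\eta\le\int_0^1\!\!\int_B\big|\adj(D_\xi H)\,\partial_\zeta H\big|\,d\xi\,d\zeta\le C\epsilon.\qedhere
\]
\end{proof}

\subsection{Stability for every force}\label{sec:every}

For a prescribed force, the solutions may be degenerate, or may form continua, for all $\bsy$. For each fixed $\bsy$, the inequality of \L ojasiewicz \cite{Loj} bounds the distance to the zero set by a power of the residual. With infinitely many parameters, even the exponent need not be uniform in $\bsy$. For instance, $\sum_jy_j(\xi/(8R))^j$ has a zero of order $j$ when $\bsy$ is the $j$th unit sequence. We prove that the inequality nevertheless holds in the mean. The reason is that only strata of codimension at most $m$ in the space of $(\bsy,\xi)$ can meet a typical fiber, and these strata can be described in finitely many steps.

For a real Banach space $\cE$, let $\cO(\cE)$ be the ring of germs of real analytic functions at $0$. The Weierstrass preparation and division theorems hold in this ring \cite{Ramis}; their usual proofs by Cauchy integrals do not involve the dimension. We need them in the following form. Let $\cE=\bbR e\oplus\cE'$ with $\cE'$ closed, write $x=\zeta e+x'$, and let $\varphi\in\cO(\cE)$ satisfy $\varphi(\zeta e)\not\equiv0$. Then $\varphi$ is a unit times a monic polynomial $W\in\cO(\cE')[\zeta]$, and $\cO(\cE)=W\cO(\cE)+\cO(\cE')[\zeta]$. The next lemma is the classical local parametrization of a prime ideal (cf.\ \cite{Ramis}), stopped after $K$ steps.

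\begin{lemma}\label{lem:prime}
Let $\cE_0$ be a dense linear subspace of $\cE$, let $\fp$ be a prime ideal of $\cO(\cE)$, and let $K\in\bbN_0$. There are $k\le K$, germs $h_1,\dots,h_k\in\fp$ and vectors $e_1,\dots,e_k\in\cE_0$ such that $\det(\partial_{e_i}h_j)_{i,j\le k}\notin\fp$. Moreover, if $k<K$, then for each $\varphi\in\fp$ there is $g\notin\fp$ such that $g\varphi$ lies in the ideal $(h_1,\dots,h_k)$.
\end{lemma}

\begin{proof}
We use induction on $K$. If $K=0$ or $\fp=\{0\}$, take $k=0$; the empty determinant is $1$. Otherwise choose a nonzero germ in $\fp$. Its lowest homogeneous part has positive degree and does not vanish at some $e_1\in\cE_0$. Write $\cE=\bbR e_1\oplus\cE'$. Projection along $e_1$ shows that $\cE_0\cap\cE'$ is dense in $\cE'$. Put $\cO'=\cO(\cE')$ and $\fp'=\fp\cap\cO'$, which is a prime ideal. Preparation gives a monic polynomial $W\in\fp\cap\cO'[\zeta]$.

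Among the polynomials in $\fp\cap\cO'[\zeta]$ whose leading coefficient is not in $\fp'$, let $h_1$ have the least degree $n$. Then $n\ge1$. Denote its leading coefficient by $c$. Any polynomial in $\fp\cap\cO'[\zeta]$ of degree less than $n$ has all its coefficients in $\fp'$, as one sees by removing leading terms one at a time. In particular $\partial_{e_1}h_1\notin\fp$.

Apply the induction hypothesis to $\fp'$ and $K-1$. This gives $h_2,\dots,h_k\in\fp'$ and $e_2,\dots,e_k\in\cE_0\cap\cE'$. Since $\partial_{e_1}h_j=0$ for $j\ge2$, the full determinant equals $\partial_{e_1}h_1\cdot\det(\partial_{e_i}h_j)_{i,j\ge2}$, which is not in $\fp$.

Suppose that $k<K$. Let $I$ be the ideal of all $\varphi$ such that $g\varphi\in(h_1,\dots,h_k)$ for some $g\notin\fp$. It contains $h_1$, and it contains $\fp'$ by induction. For $P\in\fp\cap\cO'[\zeta]$, polynomial division gives $c^lP=Qh_1+P_1$ with $l\ge0$ and $\deg P_1<n$. Then $P_1\in\fp$, so its coefficients lie in $\fp'$. Hence $c^lP\in I$, and therefore $P\in I$. Finally, by Weierstrass division, every $\varphi\in\fp$ is a multiple of $W$ plus an element of $\fp\cap\cO'[\zeta]$. Thus $\fp\subset I$.
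\end{proof}

We also need a quantitative form of parametric transversality. Its proof follows Yomdin's method of approximation by semialgebraic sets \cite{Yomdin}.

\begin{lemma}\label{lem:sard}
Let $K\subset[-1,1]^J\times B$ be compact and put $q=2(J+m)$. Let $h$ be a smooth $\bbR^k$-valued map on the $\varrho$-neighborhood of $K$, with derivatives up to order $q+1$ bounded by $M$. For $\tau,\delta\in(0,1)$, let $Y$ be the set of $y\in[-1,1]^J$ for which there are $\xi$ with $(y,\xi)\in K$ and a unit vector $w\in\bbR^k$ such that, at $(y,\xi)$,
\[
|h|\le\tau,\qquad|w^\top D_\xi h|\le\tau,\qquad|w^\top D_yh|\ge\delta.
\]
Then $|Y|\le C\tau^{1/2}/\delta$, where $C=C(J,m,k,R,\varrho,M)$.
\end{lemma}

\begin{proof}
We may assume $\tau\le\delta/2$, since otherwise the bound is trivial. Cover $K$ by at most $C\tau^{-1/2}$ cubes $Q$ of side $c\tau^{1/q}$ that meet $K$. If $c$ is small, then on each cube $h$ is within $\tau$ in the $C^1$ norm of a polynomial $P$ of degree $q$. Hence $Y\subset\bigcup_QY_Q$, where $Y_Q$ is the set of $y\in[-1,1]^J$ for which there are $\xi\in B$ and a unit vector $w$ with
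\[
(y,\xi)\in Q,\qquad|P|\le2\tau,\qquad|w^\top D_\xi P|\le2\tau,\qquad|w^\top D_yP|\ge\delta/2.
\]

These conditions define one semialgebraic family, whose parameters are $Q$, $\tau$, $\delta$ and the coefficients of $P$. We use the selection and cell decomposition theorems for this family \cite{vdD}. They give a semialgebraic choice $(\xi(y),w(y))$ on $Y_Q$, which is $C^1$ on an open subset of full measure. Put $\psi(y)=P(y,\xi(y))$. The same theorems give $n_0=n_0(J,m,k,R)$ with the following property: each line parallel to a coordinate axis meets $Y_Q$ in at most $n_0$ points and intervals, on each of which all components of $\xi$ and $\psi$ are monotone. Since $|\psi|\le2\tau$ and $|\xi|\le R$, integration along these lines gives
\[
\int_{Y_Q}|D\psi|\,dy\le C\tau,\qquad\int_{Y_Q}|D\xi|\,dy\le C.
\]

By the chain rule, $w^\top D_yP=w^\top D\psi-(w^\top D_\xi P)D\xi$. Thus $\delta/2\le|D\psi|+2\tau|D\xi|$ almost everywhere in $Y_Q$. Integration yields $|Y_Q|\le C\tau/\delta$, and we sum over the cubes.
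\end{proof}

\begin{theorem}[\L ojasiewicz inequality in the mean]\label{thm:loj}
Let $F:\cA\times\Omega_{2R}\to\bbC^n$ be holomorphic and real for real arguments. Let $Z(\bsy)$ be the set of real zeros of $F(\bsy,\cdot)$ in $\Omega_{2R}$, and put
\[
E(\bsy,\epsilon)=\sup\big\{\min\{1,\dist(\xi,Z(\bsy))\}:\ \xi\in B,\ |F(\bsy,\xi)|\le\epsilon\big\},
\]
with $\sup\emptyset=0$. Then there are $\sigma\in(0,1]$ and $C$ such that
\[
\int_UE(\bsy,\epsilon)\,d\mu(\bsy)\le C\epsilon^\sigma\qquad\forall\epsilon>0.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to an ultrafilter.} Let
\[
T=\{(\bsy,\xi,\epsilon)\in U\times B\times(0,1/2]:|F(\bsy,\xi)|\le\epsilon\}.
\]
Call $T'\subset T$ \emph{good} if there are $C,\sigma>0$ and Borel sets $Y_\epsilon\subset U$ with $\mu(Y_\epsilon)\le C\epsilon^\sigma$ such that
\[
\min\{1,\dist(\xi,Z(\bsy))\}\le C\epsilon^\sigma\qquad\text{whenever }(\bsy,\xi,\epsilon)\in T'\text{ and }\bsy\notin Y_\epsilon.
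\]
It suffices to prove that $T$ is good. Finite unions of good sets are good. If $T$ were not good, the complements of the good sets would have the finite intersection property, and some ultrafilter on $T$ would contain no good set. We therefore fix an ultrafilter $\mathfrak U$ on $T$ and show that it contains a good set.

Along $\mathfrak U$, the triple $(\bsy,\xi,\epsilon)$ converges to some $(\bsy^*,\xi^*,\epsilon^*)$ in the compact space $U\times B\times[0,1/2]$. If $\epsilon^*>0$, then the set where $\epsilon>\epsilon^*/2$ belongs to $\mathfrak U$ and is trivially good. Assume from now on that $\epsilon^*=0$.

\emph{Step 2: a prime ideal.} Let $\cE_0=\operatorname{span}\{\kappa_j:j\ge1\}\times\bbR^m$, and let $\cE$ be its closure in $\cK\times\bbR^m$. The point
\[
x=(\kappa(\bsy)-\kappa(\bsy^*),\,\xi-\xi^*)\in\cE
\]
tends to $0$ along $\mathfrak U$. Each germ in $\cO(\cE)$ can therefore be evaluated at $x$ on a set belonging to $\mathfrak U$. Define
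\[
\fp=\{\varphi\in\cO(\cE):\ \text{for some }c>0,\ |\varphi(x)|\le\epsilon^c\text{ on a set belonging to }\mathfrak U\}.
\]
This is a proper ideal, because germs are bounded near $0$ and $\epsilon\to0$ along $\mathfrak U$. It is prime, because $|\varphi_1\varphi_2|\le\epsilon^c$ forces $|\varphi_1|\le\epsilon^{c/2}$ or $|\varphi_2|\le\epsilon^{c/2}$, and $\mathfrak U$ is an ultrafilter. If $\varphi\notin\fp$, then for every $c>0$ we have $|\varphi(x)|>\epsilon^c$ on a set belonging to $\mathfrak U$. The components $F_i$, regarded as germs in $x$, lie in $\fp$.

Apply Lemma~\ref{lem:prime} with $K=m+1$. Put $h=(h_1,\dots,h_k)$ and $\Delta=\det(\partial_{e_i}h_j)$. If $k\le m$, choose $g\notin\fp$ with $gF_i\in(h_1,\dots,h_k)$ for all $i$. If $k=m+1$, put $g=1$. Choose $\varrho>0$ so that these germs extend to bounded holomorphic functions, and the relations between them hold, for $\|x\|<4\varrho$. Choose $c>0$ with $|h(x)|\le\epsilon^c$ on a set belonging to $\mathfrak U$, and write $\tau=\epsilon^{c/4}$. For every $\tau_0>0$, the set $T'$ of triples in $T$ with
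\[
\tau\le\tau_0,\qquad\|x\|\le\varrho,\qquad|h(x)|\le\tau^4,\qquad|\Delta(x)|\ge\tau^{1/8},\qquad|g(x)|\ge\tau^{1/8}
\]
belongs to $\mathfrak U$. We show that $T'$ is good when $\tau_0$ is small. If $k=0$, then $gF=0$, so $F=0$ on $T'$ and there is nothing more to prove. Let $k\ge1$.

\emph{Step 3: the exceptional parameters.} Choose $J\ge1$ such that $e_1,\dots,e_k$ involve only $\kappa_1,\dots,\kappa_J$, and put $y=(y_1,\dots,y_J)$. For fixed $(y_j)_{j>J}$, regard $h$ and $g$ as functions of $(y,\xi)$. Where $\|x\|\le3\varrho$, their derivatives of any given order are bounded independently of $(y_j)_{j>J}$.

The matrix with columns $\partial_{e_i}h$ is the product of $D_{(y,\xi)}h$ with a fixed matrix. The lower bound on $\Delta$ therefore gives $c_1>0$ such that
\begin{equation}\label{eq:full}
|w^\top D_{(y,\xi)}h|\ge c_1\tau^{1/8}\qquad\text{on }T',\text{ for all unit vectors }w\in\bbR^k.
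\end{equation}
Let $Y_\epsilon$ be the compact set of $\bsy\in U$ for which there are $\xi\in B$ and a unit vector $w$ with
\[
\|x\|\le\varrho,\qquad|h|\le\tau,\qquad|w^\top D_\xi h|\le\tau,\qquad|w^\top D_yh|\ge\tau^{1/4}.
\]
Lemma~\ref{lem:sard} and Fubini's theorem give $\mu(Y_\epsilon)\le C\tau^{1/4}$.

\emph{Step 4: a nearby zero.} Let $(\bsy,\xi,\epsilon)\in T'$ with $\bsy\notin Y_\epsilon$, and put $A=D_\xi h(\bsy,\xi)$. Suppose that $|w^\top A|\le\tau$ for a unit vector $w$. For small $\tau_0$, \eqref{eq:full} then gives $|w^\top D_yh|\ge c_1\tau^{1/8}-\tau\ge\tau^{1/4}$, contrary to $\bsy\notin Y_\epsilon$. Hence $A$ has a right inverse $A^+$ with $\|A^+\|\le1/\tau$. In particular $k\le m$.

On the ball $|v|\le2\tau^4$ in $\bbR^k$, consider the map $v\mapsto v-h(\bsy,\xi+A^+v)$. Its value at $0$ has norm at most $\tau^4$. Its derivative $(A-D_\xi h(\bsy,\xi+A^+v))A^+$ has norm at most $C\tau^2\le1/2$. It thus has a fixed point, which gives $\xi'$ with $h(\bsy,\xi')=0$ and $|\xi'-\xi|\le2\tau^3$. For small $\tau_0$ we have $|g(\bsy,\xi')|\ge\tau^{1/8}-C\tau^3>0$. Since $gF_i\in(h_1,\dots,h_k)$, it follows that $F(\bsy,\xi')=0$. Therefore $\dist(\xi,Z(\bsy))\le2\tau^3$, and $T'$ is good with exponent $c/16$.
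\end{proof}

\subsection{Dimension-independent convergence}\label{sec:rates}

From now on $\Lambda_N$ are the sets of Lemma~\ref{lem:error}. Fix $C_0$ such that $e_N^T\le\epsilon_N:=C_0N^{-r_T}$ for all $N$. A degenerate root may disappear under an arbitrarily small perturbation. For statements about every force we therefore relax \eqref{eq:SN} to
\[
\widetilde S_N(\bsy)=\big\{(u_N^T,p_N^T)(\bsy,\xi):\ \xi\in B,\ |\lambda_N^T(\bsy,\xi)|\le\epsilon_N\big\}.
\]
The first result is uniform in the parameter. Recall that the Kolmogorov width $d_N(\mathcal M)$ of $\mathcal M\subset\cV\times\cQ$ is the infimum of $\sup_{x\in\mathcal M}\dist(x,X_N)$ over subspaces $X_N$ of dimension at most $N$.

\begin{theorem}\label{thm:uniform}
Under Assumptions~\ref{ass:problem} and~\ref{ass:sparse}, the following hold for every $f\in\cV'$.
\begin{enumerate}
\item[(i)] For every $\bsy\in U$, each element of $S(\bsy)$ is within $\epsilon_N$ of $\widetilde S_N(\bsy)$. Conversely, each element of $\widetilde S_N(\bsy)$ is within $\epsilon_N$ of an exact solution at $\kappa(\bsy)$ for a force within $2\epsilon_N$ of $f$.
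\item[(ii)] The set $\mathcal M=\bigcup_{\bsy\in U}S(\bsy)$ satisfies $d_N(\mathcal M)\le CN^{-(1/s-1/2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, an element of $S(\bsy)$ has the form $(u,p)(\bsy,\xi)$ with $\xi\in B$ and $\lambda(\bsy,\xi)=0$. By Lemma~\ref{lem:error}, this $\xi$ gives an element of $\widetilde S_N(\bsy)$ within $\epsilon_N$ of it. Conversely, let $|\lambda_N^T(\bsy,\xi)|\le\epsilon_N$. Then $\eta=\lambda(\bsy,\xi)$ satisfies $|\eta|\le2\epsilon_N$, and $(u,p)(\bsy,\xi)\in S^\eta(\bsy)$. This proves (i).

Part (ii) follows from the usual trace estimate for nuclear operators. Let $(x_n)$ be the nonzero $\cV\times\cQ$ components of the Taylor coefficients outside $\Lambda_N$. The positive operator $\mathcal T=\sum_nx_n\otimes x_n/\|x_n\|$ has trace at most $\epsilon_N$. Let $X_{2N}$ be spanned by its $N$ leading eigenvectors and by the $\cV\times\cQ$ components of the coefficients in $\Lambda_N$. For $x\in\mathcal M$ and a unit vector $v\perp X_{2N}$, we have
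\[
|(x,v)|\le\sum_n|(x_n,v)|\le\epsilon_N^{1/2}(\mathcal Tv,v)^{1/2}\le\epsilon_NN^{-1/2}.
\]
Hence $d_{2N}(\mathcal M)\le\epsilon_NN^{-1/2}$.
\end{proof}

We now compare the solution sets for the same force. For finite sets $S,S'\subset\cV\times\cQ$ of equal cardinality, define
\[
\mathrm d(S,S')=\min\Big\{1,\ \min_\pi\sum_{x\in S}\|x-\pi(x)\|\Big\},
\]
where $\pi$ runs over the bijections from $S$ to $S'$. In all other cases put $\mathrm d(S,S')=1$. A single missing or spurious solution thus counts as a full error.

\begin{theorem}\label{thm:generic}
Let Assumptions~\ref{ass:problem} and~\ref{ass:sparse} hold, and let $f\in\cV'$ be arbitrary. Let $r=1/s-1$ for the Taylor approximation and $r=1/s-1/2$ for the Legendre approximation. Then
\begin{equation}\label{eq:joint}
\int_{|\eta|\le1}\int_U\mathrm d\big(S^\eta(\bsy),S_N^\eta(\bsy)\big)\,d\mu\,d\eta\le CN^{-r},\qquad N\ge1.
\end{equation}
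For almost every $\eta$ in the unit ball of $\bbR^m$, the expected number of solutions with the force $f^\eta$ is finite, and there is $C_\eta$ such that
\begin{equation}\label{eq:generic}
\int_U\mathrm d\big(S^\eta(\bsy),S_N^\eta(\bsy)\big)\,d\mu\le C_\eta N^{-r},\qquad N=1,2,4,8,\dots
\end{equation}
In particular, $\mu\{\bsy:\#S_N^\eta(\bsy)\ne\#S^\eta(\bsy)\}\le C_\eta N^{-r}$ for these $N$.
\end{theorem}

\begin{proof}
We claim that, for every $\bsy\in U$,
\begin{equation}\label{eq:pointwise}
\int_{|\eta|\le1}\mathrm d\big(S^\eta(\bsy),S_N^\eta(\bsy)\big)\,d\eta\le C\varepsilon_N(\bsy).
\end{equation}
This is trivial if $\varepsilon_N(\bsy)>1/2$. Otherwise, by Lemma~\ref{lem:reduction}(i), we may apply Lemma~\ref{lem:average} to $F=\lambda(\bsy,\cdot)$ and $\tilde F=\lambda_N(\bsy,\cdot)$ with $\epsilon=\varepsilon_N(\bsy)$. Its constant does not depend on $\bsy$.

The map $\xi\mapsto\Pi u_N(\bsy,\xi)-\xi$ is bounded by $1/2$ on $\Omega_{2R}$, so it is $1/2$-Lipschitz on $B$. Hence $u_N(\bsy,\cdot)$ is injective on $B$, and $S_N^\eta(\bsy)$ is in bijection with $\tilde Z^\eta$. By Lemma~\ref{lem:reduction}(ii), $S^\eta(\bsy)$ is in bijection with $Z^\eta$. Since $\Phi(\bsy,\cdot)$ is Lipschitz on $B$ uniformly in $\bsy$, for $\eta\notin X$ we get
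\[
\mathrm d\big(S^\eta(\bsy),S_N^\eta(\bsy)\big)\le\sum_{\xi\in Z^\eta}\|\Phi(\bsy,\xi)-\Phi_N(\bsy,\pi(\xi))\|\le CW(\eta)+\epsilon\,\#Z^\eta.
\]
For $\eta\in X$ we use $\mathrm d\le1$. The three bounds of Lemma~\ref{lem:average} now give \eqref{eq:pointwise}.

Integrating over $U$ and using Lemma~\ref{lem:error}, we obtain \eqref{eq:joint} and also
\[
\int_{|\eta|\le1}\sum_{i\ge0}2^{ir}\int_U\mathrm d\big(S^\eta(\bsy),S_{2^i}^\eta(\bsy)\big)\,d\mu\,d\eta\le C\sum_{i\ge0}2^{ir}e_{2^i}<\infty.
\]
The sum on the left is therefore finite for almost every $\eta$, which gives \eqref{eq:generic}. Likewise, $\int_{|\eta|\le1}\#S^\eta(\bsy)\,d\eta\le C$ for all $\bsy$, so $\int_U\#S^\eta(\bsy)\,d\mu<\infty$ for almost every $\eta$.
\end{proof}

The next result needs no perturbation of the force, and it allows continua of solutions. We denote the Hausdorff distance in $\cV\times\cQ$ by $\mathrm d_H$.

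\begin{theorem}\label{thm:every}
Under Assumptions~\ref{ass:problem} and~\ref{ass:sparse}, for every $f\in\cV'$ there are $\sigma\in(0,1]$ and $C$ such that
\[
\int_U\mathrm d_H\big(S(\bsy),\widetilde S_N(\bsy)\big)\,d\mu\le CN^{-\sigma(1/s-1)},\qquad N\ge1.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:loj} to $F=\lambda$. By Lemma~\ref{lem:reduction}, $Z(\bsy)$ is a nonempty subset of $B$ and parametrizes $S(\bsy)$. If $\xi\in B$ and $|\lambda_N^T(\bsy,\xi)|\le\epsilon_N$, then $|\lambda(\bsy,\xi)|\le2\epsilon_N$, and so $\dist(\xi,Z(\bsy))\le2R\,E(\bsy,2\epsilon_N)$. Together with the uniform Lipschitz continuity of $\Phi(\bsy,\cdot)$ on $B$ and Theorem~\ref{thm:uniform}(i), this gives
\[
\mathrm d_H\big(S(\bsy),\widetilde S_N(\bsy)\big)\le\epsilon_N+CE(\bsy,2\epsilon_N).
\]
Integration over $U$ completes the proof.
\end{proof}

\begin{remark}
The proof gives no value for $\sigma$, and no positive value works for the whole class. To see this, take $\cV^0=\cV=\bbR$, $a(u,v;\kappa)=uv$, $\cN(u)=u^{2l+1}-u$ and $f=0$. Then $\lambda=\xi^{2l+1}$, and for large $N$ the set $\widetilde S_N$ has radius $\epsilon_N^{1/(2l+1)}$.
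\end{remark}

\begin{remark}
The Taylor approximation can be computed without locating any branch or bifurcation point. The value $\Phi(\boldsymbol 0,0)$ is given by the contraction in Lemma~\ref{lem:reduction}. Differentiating \eqref{eq:augmented} shows that every other coefficient solves a linear saddle point problem whose right-hand side involves only coefficients with smaller indices. The operator is the same for all coefficients, and it is coercive on $\cV^m$ with constant $\alpha/2$. Since $\Lambda_N$ is downward closed, $N-1$ linear solves suffice.
\end{remark}

\begin{remark}
Lemma~\ref{lem:weights} and the proof of Lemma~\ref{lem:error} apply directly to the solution map of a linear problem. In case (L) they give the uniform rate $1/s-1=1/t-1/2$ for the pressure as well as the velocity, on downward closed sets. The corresponding rate in \cite{CG} is $1/t-1$.
\end{remark}

Finally, we show that a direct polynomial expansion in $\bsy$ cannot replace the implicit form \eqref{eq:SN}. The span of the monomials of a downward closed set is also the span of its Legendre polynomials, so the next statement covers all such spaces.

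\begin{proposition}\label{prop:lower}
Let $\kappa_0$ and $\kappa_j=cj^{-\beta}$, with $c>0$ and $\beta>1$, be constant on $D$. Let $I$ be the interior of the interval $\kappa(U)$, and let $w:\bar I\to\bbR$ be bounded and measurable. Suppose that $w(\kappa(\bsy))$ can be approximated in $L^2(U,\mu)$ by combinations of $N$ Legendre polynomials with error $O(N^{-\delta})$, for some $\delta>0$. Then $w$ agrees almost everywhere on $I$ with a $C^\infty$ function.

In particular, suppose that \eqref{eq:problem} has exactly one solution for all $\kappa$ in some open subinterval of $I$, and more than one for all $\kappa$ in another. Then $\diam S(\bsy)$ has no such approximation for any $\delta>0$, whereas $\diam\widetilde S_N(\bsy)$ converges to it in $L^2(U,\mu)$ at an algebraic rate.
\end{proposition}

\begin{proof}
For real $x$, let $q(x)\le1$ be the largest modulus of a Legendre coefficient of the unit vector $e^{-ixy}$ in $L^2([-1,1],dy/2)$. The function $q$ is continuous, and $q(x)<1$ for $x\ne0$ because $e^{-ixy}$ is not a polynomial. Hence $q\le q_0<1$ for $1\le|x|\le2$. For large $|x|$, the number of $j$ with $1\le|x|\kappa_j\le2$ is at least a constant times $|x|^{1/\beta}$. Therefore, for some $c_1>0$,
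\[
\sup_{\bsnu\in\cF}\Big|\int_UL_\bsnu(\bsy)\,e^{-ix\kappa(\bsy)}\,d\mu\Big|\le Ce^{-c_1|x|^{1/\beta}}.
\]
The case $\bsnu=\boldsymbol 0$ shows that $\kappa(\bsy)$ has a smooth density $g$. This density is log-concave with support $\bar I$, so it is positive on $I$.

Splitting $w(\kappa(\bsy))$ into its $N$-term approximation and the remainder, we get
\[
|\widehat{wg}(x)|=\Big|\int_Uw(\kappa(\bsy))\,e^{-ix\kappa(\bsy)}\,d\mu\Big|\le CN^{-\delta}+CN^{1/2}e^{-c_1|x|^{1/\beta}}.
\]
With $N=\lceil e^{c_1|x|^{1/\beta}}\rceil$, this decays faster than any power of $|x|$. So $wg$, and hence $w$ on $I$, agrees almost everywhere with a smooth function.

Now let $w(\kappa)$ be the diameter of the solution set at the constant coefficient $\kappa$. By Lemma~\ref{lem:reduction}, $w^2$ is the fiberwise maximum of an analytic function on a compact semianalytic set. Thus $w$ is subanalytic. It is therefore piecewise analytic, with a one-sided Puiseux expansion at every point \cite{vdDM}. Suppose that $w$ agrees almost everywhere with a smooth function $\tilde w$. Then $\tilde w$ vanishes on an interval but not on all of $I$. At an endpoint in $I$ of a maximal such interval, $\tilde w$ is flat and yet has a nonzero Puiseux expansion on one side. This is a contradiction.

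The last assertion follows from Theorem~\ref{thm:every}, since the diameters are uniformly bounded and differ by at most $2\,\mathrm d_H(S(\bsy),\widetilde S_N(\bsy))$.
\end{proof}

\begin{remark}
The Navier--Stokes equations do pass from uniqueness to nonuniqueness in this way. An example is the Kolmogorov flow on an elongated torus, which is the only steady state for large viscosity and undergoes a pitchfork bifurcation as the viscosity decreases \cite{Yud,MM}. The first part of Proposition~\ref{prop:lower} also excludes algebraic rates for any scalar output of a selected solution that has a jump or a square root singularity as a function of the viscosity.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have shown that dimension-independent convergence of sparse polynomial approximations does not require a well-posed problem. For saddle point problems with a compact nonlinearity, including the steady Navier--Stokes equations at any Reynolds number, one sparse polynomial in the parameters and in finitely many additional variables describes all solutions. For almost every force it recovers the solutions and their number, in the mean, at the rates known for linear coercive problems. For every force it gives the same bound on the Kolmogorov widths, and algebraic convergence in the mean Hausdorff distance.

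Several questions remain open. The rates in Theorems~\ref{thm:uniform} and~\ref{thm:generic} do not depend on the Reynolds number, but our constants grow at least exponentially with the number $m$ of added constraints. It would be useful to replace $m$ by the number of modes that actually become unstable. For the Navier--Stokes equations with a prescribed force, we do not know whether a sufficiently rich random viscosity already gives $\sigma=1$ in Theorem~\ref{thm:every}. Lognormal coefficients and time-periodic solutions are natural next cases.

\end{document}
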